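# Recovering the discharge hazard from length of stay and total cost when daily costs are i.i.d.: an exact criterion and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospital discharge files record the length of stay $T$ and the total cost, but not the cost accumulated on earlier days. We ask whether these two numbers determine the hazard of discharge given the accumulated cost. Daily costs are assumed to be nonnegative and i.i.d. with an unknown law, and $T$ is an arbitrary unknown stopping time. No Cox or parametric form is imposed.

Let $h_t$ be the increments of the least concave majorant of $-\log \mathbb P(T>t)$. For costs of finite variance, the cost law and the hazard are identified in all models with a given law of $T$ if and only if $\sum_t h_t^{3/2}=\infty$. For Weibull stays this means a shape parameter of at least $1/3$.

Suppose also that $\mathbb P(T>t)$ is bounded below by an exponential. A truncation $K_n$ of the same series then gives the minimax rates over classes with sufficiently large moment and smoothness bounds. The rate is $K_n^{-1/2}$ for the cost law in Wasserstein distance. It is $K_n^{-\beta/2}$, on a large bounded range of costs, for a fixed day's hazard whose reciprocal has $\beta$ bounded derivatives. We also treat power-tailed costs, and extend the identification criterion to Lévy processes without negative jumps.

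## 1 Introduction

The proportional hazards model with a temporal covariate (Cox, 1972; Andersen and Gill, 1982) specifies the hazard of an event time $T$ as

$$\lambda(t\mid Z_t)=\lambda_0(t)\exp(b^\top Z_t).\tag{1.1}$$

Its partial likelihood compares a subject who fails at time $t$ with the subjects still at risk. It therefore needs the covariates of the latter at time $t$. Medical cost files do not contain them: when $Z_t$ is the accumulated cost, a record consists of $(T,Z_T)$ alone.

Zhang, Zhao and Zheng (2018) posed the problem of recovering the hazard from such records. They combine (1.1) with a parametric differential equation for the covariate, and they leave identification for semimartingale covariates open. Other treatments of unobserved covariate paths also use parametric dynamics (Whitmore, Crowder and Lawless, 1998; Dupuy, Grama and Mesbah, 2006). In the differential equation model, if the discharge mechanism and the initial law are left free, any joint density can be fitted with a prescribed growth rate (Zhang and Ringland, 2017, Theorem 2.7). It is thus unclear how much of the hazard comes from the records and how much from the assumed functional forms.

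We settle this question for the basic nonparametric model of accumulation,

$$Z_0=0,\qquad Z_t=X_1+\dots+X_t,\tag{1.2}$$

where the daily costs $X_t\ge0$ are i.i.d. with unknown law $\mu$. Discharge may depend on the whole cost history and on unrecorded information, provided that it does not anticipate future costs. The target is

$$\lambda(t,z)=\mathbb P(T=t\mid T\ge t,\ Z_t=z).\tag{1.3}$$

In probabilistic terms, we ask when a nonnegative random walk is determined by the time and place at which an unknown rule stops it.

One case is classical in substance. If $T$ has an exponential moment, the identity of Wald (1944),

$$\mathbb E\big[e^{-\theta Z_T}(\mathbb Ee^{-\theta X_1})^{-T}\big]=1,$$

holds for small $\theta>0$ and determines $\mu$. Boutsikas, Rakitzis and Antzoulakos (2010) use identities of this kind to relate the laws of $T$ and $Z_T$. We show that an exponential moment is more than is needed, whereas finiteness of all polynomial moments is not enough. The exact condition is the divergence of a series computed from the law of $T$, which is observable. If the survival function is bounded below by an exponential, the same series gives the minimax rates up to constants. No regularity or monotonicity of the marginal hazard is required.

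The closest uniqueness results known to us concern one specific stopping rule. Chaumont and Doney (2020) conjectured, and Kwaśnicki (2020) proved, that the first ladder epoch and height determine a random walk that can move upwards. Chaumont and Doney recover a characteristic function near zero when the unobserved mass is exponentially small, and Kwaśnicki uses the Nevanlinna class. Our uniqueness argument is related to both. Here, however, the rule is unknown and the unobserved mass may decay subexponentially.

Related statistical work also fixes the stopping mechanism. In decompounding it is independent of the summands (Buchmann and Grübel, 2003), and Nickl and Seizilles (2025) infer a diffusivity from killing locations under a given killing mechanism.

Section 2 describes the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses the assumptions. The proofs are in the Appendix.

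## 2 Estimation Procedure

### 2.1 Risk Sets

Write $S(t)=\mathbb P(T>t)$, $p_t=\mathbb P(T=t)$ and $\Lambda=-\log S$. Define the measures

$$f_t=\mathbb P(Z_t\in\cdot\,,T=t),\qquad v_t=\mathbb P(Z_t\in\cdot\,,T\ge t),\qquad u_t=\mathbb P(Z_t\in\cdot\,,T>t).$$

The law of a record is $F=(f_t)_{t\ge1}$, and $v_t$ describes the unobserved risk set on day $t$. Let $\mu^k$ denote the $k$th convolution power, so that $\mu^0$ is the unit mass at zero. Since $X_t$ is independent of what is known on day $t-1$,

$$u_0=\mu^0,\qquad v_t=\mu*u_{t-1},\qquad u_t=v_t-f_t,\qquad \lambda(t,\cdot)=\frac{df_t}{dv_t}.\tag{2.1}$$

Hence $F$ and $\mu$ together determine all risk sets and the hazard.

Conversely, suppose that $\mu$ and a probability law $F$ satisfy $f_t\le v_t$ throughout this recursion. Then they arise from the rule $T=\min\{t:U_t\le\lambda(t,Z_t)\}$, where the $U_t$ are independent uniform variables.

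### 2.2 Minimum Distance Estimator

Let $F_n$ be the empirical law of $n$ independent records, and put

$$\operatorname{dist}(F,F')=\sup_{t\ge1}\ t^{-3}\sup_g\Big|\int g\,d(f_t-f_t')\Big|,\tag{2.2}$$

where $g$ ranges over the 1-Lipschitz functions bounded by 1. This metric is separable.

Given a class of models, fix a sequence of its members whose record laws are dense among those of the class. The *fitted model* is the first member whose distance to $F_n$ is within $1/n$ of the infimum. Its cost law and hazard are the estimators $\hat\mu$ and $\hat\lambda$. The classes we fit do not involve $S$, so the estimators need no knowledge of the law of $T$.

## 3 Large Sample Properties

### 3.1 Identification and Minimax Rates

We use the following conditions.

**C1.** For some filtration $(\mathcal F_t)$, each $X_t\ge0$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has law $\mu$. The variable $T$ is a stopping time with values in $\{1,2,\dots\}$.

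**C2.** For a given $\alpha\in(0,2]$ and $M\ge1$, we have $\int\min(r^2x^2,1)\,\mu(dx)\le Mr^\alpha$ for all $r>0$.

**C3.** $\Lambda(t)\le Ht$ for all $t$.

**C4.** On a given day $\tau$, we have $\lambda(\tau,\cdot)=1/\phi$, where $\phi\ge1$ belongs to $C^\beta[0,\infty)$ and $\max_{0\le j\le\beta}\|\phi^{(j)}\|_\infty\le D$. Here $\beta\ge1$ is an integer.

For $\alpha=2$, C2 says that $\mathbb EX_1^2\le M$. For $\alpha<2$, it holds for some $M$ exactly when $\mathbb P(X_1>x)=O(x^{-\alpha})$. Condition C3 holds if the marginal daily discharge probability stays away from 1. Conditions C3 and C4 are used only for the rates.

Let $G:\{0,1,\dots\}\to[0,\infty]$ be nondecreasing with $G(0)=0$, and let $\bar G$ be its least concave majorant. Define

$$J(G)=\sum_{t\ge1}\big(\bar G(t)-\bar G(t-1)\big)^{1+1/\alpha},\qquad K_n=1+J(\Lambda\wedge\log n).\tag{3.1}$$

We set $J(G)=\infty$ if $G$ has no finite concave majorant. When the marginal hazard is nonincreasing, $\bar\Lambda=\Lambda$, and the increments are simply $-\log\{1-\mathbb P(T=t\mid T\ge t)\}$.

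**Theorem 3.1.** *Fix $\alpha\in(0,2]$ and any law on $\{1,2,\dots\}$, with survival function $S$. Consider the models with this law of $T$ that satisfy C1, and C2 for some $M$.*

1. *If $J(\Lambda)=\infty$, any two such models with the same law of $(T,Z_T)$ have the same cost law, the same risk sets and the same hazard.*
2. *If $J(\Lambda)<\infty$, then for every $\tau$ there are two such models with the same law of $(T,Z_T)$ and different cost laws. On each day $t\le\tau$ with $p_t>0$, the hazard is constant in $z$ in the first model and is not $f_t$-almost everywhere constant in the second.*

When the series converges, then, even unlimited data may fail to show whether discharge depends on cost at all.

For the rates, let $\mathcal P$ be the class defined by C1 and C2, and let $\mathcal P_\beta$ be its subclass satisfying C4. We fit $\hat\mu$ in $\mathcal P$ and $\hat\lambda$ in $\mathcal P_\beta$. Write $\mathcal P(S)$ and $\mathcal P_\beta(S)$ for the members with survival function $S$. The losses are

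$$W_B(\mu',\mu)=\int_0^B\big|\mu'[0,x]-\mu[0,x]\big|\,dx,\qquad \|\lambda'-\lambda\|_{\tau,B}^2=\int_{[0,B]}(\lambda'-\lambda)^2(\tau,z)\,v_\tau(dz).$$

In particular, $W_\infty$ is the Wasserstein distance of order one. The infima below range over all estimators, including those that know $S$.

**Theorem 3.2.** *Let $M$ and $B<\infty$ be sufficiently large in terms of $(\alpha,H)$. If $\alpha=2$, the value $B=\infty$ is also allowed. There are $c,C>0$, depending only on $(\alpha,H,M,B)$, such that for every $S$ satisfying C3 and every $n\ge2$,*

$$cK_n^{-1/2}\le\inf_{\check\mu}\sup_{\mathcal P(S)}\mathbb E\,W_B(\check\mu,\mu)\le\sup_{\mathcal P(S)}\mathbb E\,W_B(\hat\mu,\mu)\le CK_n^{-1/2}.$$

**Theorem 3.3.** *Let $M$ and $B<\infty$ be sufficiently large in terms of $(\alpha,H,\tau,\beta)$. There are $c,C>0$, depending only on these constants and $D$, such that for every $S$ satisfying C3 and $p_\tau/S(\tau-1)\ge2/D$, and every $n\ge2$,*

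$$cK_n^{-\beta/2}\le\inf_{\check\lambda}\sup_{\mathcal P_\beta(S)}\mathbb E\|\check\lambda-\lambda\|_{\tau,B}\le\sup_{\mathcal P_\beta(S)}\mathbb E\|\hat\lambda-\lambda\|_{\tau,B}\le CK_n^{-\beta/2}.$$

Only the lower bounds need $M$ and $B$ to be large.

### 3.2 Extension

The criterion is unchanged in continuous time. The next condition allows a Brownian component, and hence paths of unbounded variation.

**C5.** $Z$ is a Lévy process with respect to some filtration, with $Z_0=0$ and no negative jumps. Its Lévy measure $\Pi$ satisfies $\int\min(r^2x^2,1)\,\Pi(dx)=O(r^\alpha)$ as $r\downarrow0$. The variable $T$ is a stopping time with values in $(0,\infty)$.

**Theorem 3.4.** *Fix $\alpha\in(0,2]$ and any law of $T$ on $(0,\infty)$. Compute $J(\Lambda)$ from the values of $\Lambda$ at the integers.*

1. *If $J(\Lambda)=\infty$, then among models satisfying C5 the law of $(T,Z_T)$ determines the law of $Z$ and every $u_t$. It therefore determines the hazard $F(dt,dz)/\{u_t(dz)\,dt\}$ whenever this density exists.*
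2. *If $J(\Lambda)<\infty$, there are two different increasing compound Poisson processes satisfying C5, each with a stopping time of the given law, for which $(T,Z_T)$ has the same law.*

## 4 Examples

**Example 4.1 (Weibull stays).** Let $S(t)=\exp(-t^\gamma)$. For $\gamma\le1$ the increments of $\Lambda$ have order $t^{\gamma-1}$, and for $\gamma>1$ there is no finite concave majorant. Identification therefore holds exactly when $\gamma\ge1/(1+\alpha)$. For costs of finite variance the results read as follows.

| Shape | Identified | Minimax rate for $\mu$ |
|---|---|---|
| $\gamma<1/3$ | no | no convergence |
| $\gamma=1/3$ | yes | $(\log\log n)^{-1/2}$ |
| $1/3<\gamma\le1$ | yes | $(\log n)^{-(3\gamma-1)/(4\gamma)}$ |

The rate for the hazard is the $\beta$th power of the last column.

**Example 4.2 (Phase-type and log-normal stays).** For a phase-type stay rounded up to whole days, $\Lambda(t)$ has order $t$. The model is identified and $K_n\asymp\log n$ for every $\alpha$. For a rounded log-normal stay, $\Lambda(t)$ has order $\log^2t$ and $J(\Lambda)<\infty$. Identification fails, although $T$ has moments of all orders. These two common models for length of stay thus lie on opposite sides of the criterion.

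## 5 Remarks and Conclusion

With i.i.d. daily costs and $J(\Lambda)=\infty$, the hazard is identified without a proportional hazards assumption. Under C3, however, $K_n=O(\log n)$. Uniform polynomial rates for the losses above must therefore come from restrictions beyond those imposed here.

### 5.1 The Assumptions on the Costs

Some restriction on the dynamics is unavoidable. With arbitrary dependence, every record law is reproduced by drawing $(T,Z_T)$ on admission and setting $Z_t=tZ_T/T$.

Nonnegativity cannot be dropped either. Let $\mu$ have density $\frac32(1+|x|)^{-4}$ on $\mathbb R$. Take a nonzero real Schwartz function $\psi$ whose Fourier transform is supported where that of $\mu$ has modulus at most $e^{-H-1}$. By (A.4) below, $\|\psi*\mu^k\|\le C(1+k)e^{-(H+1)k}$. Lemma A.3 then applies to $\mu'=\mu-\eta\psi$ for small $\eta$, with $A(t)=Ht$ and $L=\infty$. So with signed increments, identification fails for every $S$ satisfying C3.

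### 5.2 Forecasting and Several Costs

Suppose that, given $\mathcal F_{t-1}$ and $X_t$, a patient at risk is discharged with probability $\lambda(t,Z_t)$. Then

$$\mathbb P(T>t+k\mid T>t,Z_t=z)=\mathbb E\prod_{j=1}^k\{1-\lambda(t+j,z+Z_j)\}.$$

Theorem 3.1(1) therefore identifies long term survival as well. It also covers vectors of nonnegative costs whose coordinates satisfy C2: apply it to every nonnegative linear combination, and then use (2.1).

### 5.3 Limitations

Theorem 3.1(2) exhibits a non-identified pair for each $S$ with $J(\Lambda)<\infty$. It does not say that every model with that $S$ is non-identified. We have not determined the rates when C3 fails or in continuous time, and we make no claim about efficient computation. Finally, C1 excludes unobserved persistent differences in cost between patients, and it does not contain the differential equation model of Zhang, Zhao and Zheng (2018).

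## Appendix

### A.1 Preliminaries

For a finite signed measure $m$, let $\|m\|$ be the mass of $|m|$, and let $\tilde m(\zeta)=\int e^{-\zeta x}m(dx)$. Densities are identified with their measures. A prime always marks a second model, and $\delta=\mu-\mu'$. In the proofs of Theorems 3.2 and 3.3, the constants $c,C$ do not depend on $n$, and they depend on $S$ only through $H$.

Put $G^*(y)=\sup_{t\ge0}\{G(t)-ty\}$ for $y>0$. If $\bar G$ is finite with increments $h_t$, then $G^*(y)=\bar G^*(y)=\sum_t(h_t-y)_+$. Otherwise $G^*\equiv\infty$. In both cases

$$J(G)=\frac{1+\alpha}{\alpha}\int_0^\infty G^*(\xi^\alpha)\,d\xi.\tag{A.1}$$

Thus $J$ is monotone, and $J(cG)=c^{1+1/\alpha}J(G)$. It follows that $1+J(\Lambda\wedge L)\asymp K_n$ whenever $L\asymp\log n$.

If $G(t)\le Ht$, then $\bar G$ is subadditive with increments in $[0,H]$, and $G^*$ vanishes on $[H,\infty)$. In particular, C3 gives $K_n\le1+H^{1/\alpha}\log n$.

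Subtracting the recursions (2.1) for two models and iterating gives

$$u_t-u_t'=\delta*w_t-\sum_{s=1}^t\mu^{t-s}*(f_s-f_s'),\qquad w_t=\sum_{s=0}^{t-1}\mu^{t-1-s}*u_s'.\tag{A.2}$$

We use three classical facts.

*The Poisson inequality* (Koosis, 1988). Let $V$ be bounded and analytic in a strip or half-plane, and continuous on its closure. Then $\log|V|$ is at most the Poisson integral of its boundary values.

*Jackson's theorem* (DeVore and Lorentz, 1993). Let $\Gamma$ be bounded by $C$ on $[0,1]$, with $\Gamma^{(\beta-1)}$ being $C$-Lipschitz. For $N\ge\beta$ there is a polynomial $P(y)=\sum_{k\le N}b_ky^k$ such that

$$\|\Gamma-P\|_\infty\le C'N^{-\beta},\qquad \sum_k|b_k|\le C'8^N.\tag{A.3}$$

The second bound follows from Cauchy's estimate and Bernstein's growth lemma, which gives $|P|\le7^N\sup_{[0,1]}|P|$ on the unit circle.

*An $L^1$ bound.* The Cauchy–Schwarz inequality and Plancherel's theorem give

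$$\|g\|_{L^1}\le C\big(\|\tilde g(i\xi)\|_{L^2}+\|\partial_\xi\tilde g(i\xi)\|_{L^2}\big).\tag{A.4}$$

### A.2 Three Lemmas

The first lemma turns the smallness of late risk sets into smallness of $\tilde\delta$.

**Lemma A.1.** *Let two models satisfy C1 and C2. Suppose that*

$$|\tilde\delta(i\xi)\,\tilde w_t(i\xi)|\le C_0t^4e^{-G(t)}\qquad(t\ge1,\ |\xi|\le1),\tag{A.5}$$

*and that the same holds with the models exchanged. Then, with positive constants $r_0,C_1,C$ depending only on $(\alpha,M,C_0)$,*

$$I:=\int_0^1\log\frac{2}{|\tilde\delta(i\xi)|}\,d\xi\ \ge\ \frac12\int_0^{2r_0}G^*(C_1\xi^\alpha)\,d\xi-C.$$

*Moreover, $|\tilde\delta(\theta)|\le2\exp\{-I\min(\theta,1/\theta)/(2\pi)\}$ for all $\theta>0$.*

*Proof.* Fix $r>0$ and put $m=\int_{x\le1/r}x\,\mu(dx)$. For $0\le\theta\le2r$, C2 gives

$$|\tilde\mu(\theta)-1+m\theta|\le2Mr^\alpha,\qquad (m\theta)^2\le4Mr^\alpha.$$

Hence there is $r_0\le1/2$ such that, for $r\le r_0$,

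$$|\log\tilde\mu(\theta)+m\theta|\le Cr^\alpha\qquad(0\le\theta\le2r).\tag{A.6}$$

The same holds for $\mu'$ and its truncated mean $m'$. By symmetry we may assume, for this $r$, that $m\le m'$.

Consider $V(\zeta)=e^{(t-1)m\zeta}\tilde w_t(\zeta)$ on the strip $0\le\operatorname{Re}\zeta\le2r$. Since $0\le u_s'\le\mu'^s$ and $m\le m'$, (A.6) gives $|V|\le V_0:=te^{Ctr^\alpha}$. The term $s=0$ of $w_t$ gives $V(r)\ge e^{-Ctr^\alpha}$.

By scaling, the Poisson kernel of the strip at the point $r$ is at least $c/r$ on $i[r/2,r]$. Apply the Poisson inequality to $V/V_0$ and discard the rest of the boundary, where $\log|V/V_0|\le0$. Since $V_0\ge1$, this yields

$$\int_{r/2}^r\log\frac1{|\tilde w_t(i\xi)|}\,d\xi\le Cr\log\frac{V_0}{V(r)}\le Cr(\log t+tr^\alpha).$$

Combine this with (A.5) and the inequality $\log t\le tr^\alpha+\alpha\log(1/r)$ to get

$$\int_{r/2}^r\log\frac2{|\tilde\delta(i\xi)|}\,d\xi\ge\frac r2\{G(t)-C_1tr^\alpha\}-Cr\log(e/r).$$

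The integrand is nonnegative, so the bound also holds for $t=0$. Take the supremum over $t$ and sum over $r=2^{-j}r_0$, $j\ge0$. The first claim follows because $rG^*(C_1r^\alpha)\ge\int_r^{2r}G^*(C_1\xi^\alpha)\,d\xi$.

For the second claim, apply the Poisson inequality to $\tilde\delta/2$ in the right half-plane. On $0\le\xi\le1$, the kernel $\theta/\{\pi(\theta^2+\xi^2)\}$ is at least $\min(\theta,1/\theta)/(2\pi)$. ∎

For the negative results we fix a *reference law* $\mu$. Let $\alpha_1=\alpha$ if $\alpha<2$, and let $\alpha_1=3$ if $\alpha=2$. Put

$$\rho(x)=\alpha_1(1+x)^{-1-\alpha_1}\quad(x\ge0),\qquad \nu=H+2,\qquad \tilde\mu=\exp\{-\nu(1-\tilde\rho)\}.$$

There are $\omega,c_0>0$ such that

$$|\tilde\mu(i\xi)|\le\begin{cases}e^{-c_0|\xi|^\alpha},&|\xi|\le\omega,\\ e^{-H-1},&|\xi|\ge\omega,\end{cases}\qquad\quad |\partial_\xi\tilde\mu(i\xi)|\le\frac{\nu|\tilde\mu(i\xi)|}{|\xi|}.\tag{A.7}$$

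The first bound holds because $\int(1-\cos\xi x)\rho(x)\,dx\ge c|\xi|^\alpha$ for bounded $\xi$. The second follows from the Riemann–Lebesgue lemma. The third holds because $\rho$ is a mixture of exponential densities, and $|\partial_\xi\{a/(a+i\xi)\}|\le1/|\xi|$ for every $a>0$.

For fixed $t\ge1$, the measure $\mu^t$ consists of an atom at zero and a density $\rho_t$ with

$$\rho_t\ge c\rho,\qquad|\rho_t^{(j)}|\le C\rho\quad(0\le j\le\beta).\tag{A.8}$$

Indeed, $\rho*\rho\le C\rho$ and $\partial(g*\rho)=g(0)\rho+(\partial g)*\rho$. So convolution with $\rho$ is bounded for the norm $\max_{j\le\beta}\sup|g^{(j)}|/\rho$, and the compound Poisson series converges in that norm. In particular, all probability laws dominated by $2\mu$ satisfy C2 with a constant depending only on $(\alpha,H)$.

The second lemma constructs a perturbation that the walk smooths away quickly. It uses the classical device of making an analytic function small near one boundary point (compare Carleson, 1952).

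**Lemma A.2.** *Let $\mu$ be the reference law, $G(t)\le Ht$, and $K=1+J(G)<\infty$. There are $N\in[1,C\sqrt K]$ and a real $\psi\in C^\beta(\mathbb R)$, vanishing on $(-\infty,0]$ and with integral zero, such that*

1. *$|\psi^{(j)}(x)|\le CN^j(1+x)^{-4}$ for $x\ge0$ and $0\le j\le\beta$;*
2. *$|\tilde\psi(iN)|\ge c$;*
3. *$\|\psi*\mu^k\|\le C(1+k)^{-2}e^{-\bar G(k)}$ for all $k\ge0$.*

*The constants depend only on $(\alpha,H,\beta)$.*

*Proof.* For $0<\xi\le\omega$ let

$$Q(\xi)=\sup_{k\ge0}\{\bar G(k)+3\log(1+k)-c_0k\xi^\alpha\}.$$

This function is nonnegative and nonincreasing, and it is at most $G^*(c_0\xi^\alpha/2)+C(1+|\log\xi|)$. By (A.1), $\int_0^\omega Q\le CK$.

Set $r_j=2^{-j}\omega$ and $a_j=2r_jQ(r_{j+1})$ for $j\ge0$. Monotonicity gives $\sum a_j\le8\int_0^\omega Q\le CK$. With $q=\beta+10$, define

$$N^2=1+\sum_ja_j,\qquad\Theta(\zeta)=\exp\Big(-\sum_j\frac{a_j}{\zeta+r_j}\Big),\qquad\Psi(\zeta)=\Big(\frac{\zeta}{(\zeta+1)^2+N^2}\Big)^q\Theta(\zeta).$$

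Every term $a_j/(\zeta+r_j)$ has nonnegative real part when $\operatorname{Re}\zeta\ge0$, so $|\Theta|\le1$ there. If $\zeta=i\xi$ with $r_{j+1}\le|\xi|\le r_j$, the $j$th term has real part at least $a_j/(2r_j)\ge Q(|\xi|)$. Together with (A.7) and $\bar G(k)\le Hk$, this gives

$$|\Theta(i\xi)|\,|\tilde\mu(i\xi)|^k\le C(1+k)^{-3}e^{-\bar G(k)}\qquad(\xi\ne0,\ k\ge0).\tag{A.9}$$

Write $\sigma=|\xi|/(|\xi|+N)$ and $\ell=1+\big||\xi|-N\big|$. At $\zeta=i\xi$, the fraction in $\Psi$ has modulus at most $C\sigma/\ell$. For $1\le l\le4$, the $l$th derivative of $\log\Psi$ there is bounded by

$$C\big(1+|\xi|^{-l}+N^2|\xi|^{-l-1}\big)\le C\sigma^{-2l}.$$

Consequently

$$|\Psi^{(l)}(i\xi)|\le C\sigma^{q-2l}\ell^{-q}|\Theta(i\xi)|\qquad(0\le l\le4).\tag{A.10}$$

In particular, $\xi\mapsto\Psi(i\xi)$ extends to a $C^4$ function that vanishes at zero.

The function $\Psi$ lies in the Hardy space $H^2$ of the right half-plane and is real on the positive axis. By the Paley–Wiener theorem, $\Psi=\tilde\psi$ for a real $\psi$ supported on $[0,\infty)$.

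Since $1+|\xi|\le2N\ell$, (A.10) shows that $\xi^j\Psi(i\xi)$ and its first four derivatives have $L^1$ norm at most $CN^j$ for $j\le\beta$. Fourier inversion gives the smoothness of $\psi$ and claim 1. Also $\int\psi=\Psi(0)=0$.

At $\zeta=iN$, the fraction has modulus at least $5^{-1/2}$, and $|\Theta(iN)|\ge e^{-\omega}$. This is claim 2.

Finally, by (A.7), (A.10) and $1/|\xi|\le1/\sigma$, the function $(\Psi\tilde\mu^k)(i\xi)$ and its derivative are bounded by $C(1+k)\ell^{-q}|\Theta||\tilde\mu|^k$. Claim 3 follows from (A.9) and (A.4). ∎

The third lemma builds two discharge rules that produce the same records. Each day it discharges only mass that the two risk sets have in common. This is in the spirit of the filling scheme of Rost (1971), run for two walks at once.

**Lemma A.3.** *Let $S>0$ be the survival function of a law on $\{1,2,\dots\}$, and let $L\in(0,\infty]$. Let $A\ge\Lambda\wedge L$ be finite and subadditive, with $A(0)=0$. Suppose that two laws $\mu,\mu'$ on $\mathbb R$ satisfy*

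$$\|\delta*\mu^k\|\le\varepsilon_ke^{-A(k+1)}\qquad(k\ge0),$$

*where $(\varepsilon_k)$ is nonincreasing and $\sum\varepsilon_k\le1/2$. Then the two walks have stopping rules with survival function $S$ for which $\|F-F'\|\le3e^{-L}$.*

*If also $\Lambda(\tau)\le L$ and $|\delta|\le\tau^{-1}2^{-\tau}S(\tau)\,\mu$, one can arrange that $f_t=f_t'=p_t\mu^t$ for $t\le\tau$.*

*Proof.* Let $t_*$ be the first $t$ with $\Lambda(t)>L$, so that $t_*=\infty$ if $L=\infty$. For $t<t_*$ we choose $f_t=f_t'\le v_t\wedge v_t'$ of mass $p_t$.

Put $d_t=v_t-v_t'$ and let $e_t$ be its positive part. Set $d_0=0$ and $e_0=\mu^0$. We maintain two properties by induction:

- $\|d_s\|\le e^{-A(s)}$, and hence $\|e_s\|\le e^{-A(s)}$;
- $u_s$ is a combination of the measures $\mu^{s-r}*e_r$, $0\le r\le s$, with nonnegative weights of sum at most one.

Both hold for $s=0$. Assume them for all $s<t$, where $t\le t_*$. For $r\le s<t$, subadditivity gives

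$$\|\delta*\mu^{t-1-r}\|\,e^{-A(r)}\le\varepsilon_{t-1-r}\,e^{-A(t-r)-A(r)}\le\varepsilon_{t-1-s}\,e^{-A(t)}.$$

Since $u_s'=u_s-d_s$, it follows that

$$\|\delta*\mu^{t-1-s}*u_s'\|\le2\varepsilon_{t-1-s}\,e^{-A(t)}.$$

The recursion behind (A.2) gives $d_t=\delta*w_t$. Summing over $s$ therefore yields $\|d_t\|\le e^{-A(t)}$.

If $t<t_*$, this bound is at most $S(t)$. The measure $v_t\wedge v_t'=v_t-e_t$ then has mass at least $S(t-1)-S(t)/2>p_t$. Choose $c_t\in[0,1)$ so that $f_t=c_t(v_t-e_t)$ has mass $p_t$. Then

$$u_t=(1-c_t)\,\mu*u_{t-1}+c_te_t,$$

which completes the induction.

From day $t_*$ on, use the constant hazard $p_t/S(t-1)$ in both models. This gives $\|F-F'\|\le\|d_{t_*}\|+2S(t_*)\le3e^{-L}$. If $t_*=\infty$, then $F=F'$.

For the last assertion, choose instead $f_t=p_t\mu^t$ for $t\le\tau$. Then $u_t=S(t)\mu^t$ has the required form. The choice is admissible in the second model because $w_t\le t2^t\mu^{t-1}$. This gives $|d_t|\le S(\tau)\mu^t$, and hence $u_t'=u_t-d_t\ge0$. ∎

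**The pair of models.** Assume C3. Let $L>H\tau$, possibly infinite, be such that $G=\Lambda\wedge L$ has $J(G)<\infty$. Take the reference law $\mu$ and the function $\psi$ of Lemma A.2, and set

$$\mu'=\mu-\eta\psi.\tag{A.11}$$

By (A.8) and Lemma A.2, $|\delta|\le C\eta\mu$ and $\|\delta*\mu^k\|\le C\eta(1+k)^{-2}e^{-\bar G(k+1)}$. So for $0<\eta\le\eta_0(\alpha,H,\tau,\beta)$, the measure $\mu'\le2\mu$ is a probability law, and both parts of Lemma A.3 apply with $A=\bar G$. We call the resulting models *the pair* (A.11).

### A.3 Proof for Theorem 3.1

(1) If $F=F'$, then (A.2) gives $|\tilde\delta\tilde w_t|\le2S(t)$ on the imaginary axis, for either order of the models. Hence Lemma A.1 applies with $G=\Lambda$.

Suppose that $\int_0^{2r_0}\Lambda^*(C_1\xi^\alpha)\,d\xi$ were finite. Then $\Lambda^*$ would be finite somewhere, which forces $\Lambda(t)\le Ht$ for some $H$. The nonincreasing function $\Lambda^*$ would vanish beyond $H$, and (A.1) would give $J(\Lambda)<\infty$.

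The integral is therefore infinite. Thus $I=\infty$, the transform $\tilde\delta$ vanishes on $(0,\infty)$, and $\mu=\mu'$. The rest follows from (2.1).

(2) If $J(\Lambda)<\infty$, then C3 holds with $H=\bar\Lambda(1)$. Take the pair (A.11) with $L=\infty$ and $\beta=1$. It has $F=F'$ and $\mu\ne\mu'$.

Let $t\le\tau$ and $p_t>0$. The first hazard equals $p_t/S(t-1)$. In the second model, $p_t\mu^t\le v_t'\le2^t\mu^t$, so a constant hazard would force $v_t'=v_t$, that is, $\delta*w_t=0$. This is impossible, because $\tilde w_t>0$ on $(0,\infty)$ and $\delta\ne0$. ∎

### A.4 Proof for Theorem 3.2

*Accuracy of the fitted transform.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to $T+Z_T/(1+Z_T)$. Outside an event of probability $2\exp(-n^{1/3}/2)$, the empirical versions of all $f_t[0,z]$ have error at most $n^{-1/3}$. The losses are bounded and $K_n=O(\log n)$, so this event is negligible.

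By C2,

$$f_t(x,\infty)\le t\,\mu(x/t,\infty)\le Mt^3x^{-\alpha}.$$

Integrate by parts on $[0,x]$ with $x=n^{1/9}$, and use this bound for the tail. We obtain $\operatorname{dist}(F_n,F)\le Cn^{-\kappa}$ with $\kappa=\alpha/9$. Marking the fitted model by a prime, we have

$$\operatorname{dist}(F,F')\le Cn^{-\kappa}.\tag{A.12}$$

In particular $S'(t)\le S(t)+Ct^4n^{-\kappa}$. By (A.2), condition (A.5) holds with $G=\Lambda\wedge\kappa\log n$, for either order of the models.

The function $G^*$ is nonincreasing and vanishes beyond $H$. So Lemma A.1 and (A.1) give $I\ge cK_n-C$. Put $N=\lfloor c_1\sqrt{K_n}\rfloor$ with $c_1$ small. Then

$$|\tilde\delta(\theta)|\le Ce^{-4N}\quad(1/N\le\theta\le2N),\qquad n^{-\kappa}\le Ce^{-4N}.\tag{A.13}$$

The second bound uses $N\le C\sqrt{\log n}$. We may assume that $N$ exceeds any fixed constant, since otherwise the upper bound is trivial.

*Upper bound for finite $B$.* We pass from transforms to Wasserstein distance by polynomial approximation, as is usual for moment estimates (see Kong and Valiant, 2017).

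We have $W_B(\mu',\mu)=\int g\,d\delta$ for a 1-Lipschitz function $g$ that vanishes at zero and is constant beyond $B$. The function $\Gamma(y)=g(-\log y)$ is $e^B$-Lipschitz on $[0,1]$. By (A.3), (A.13) and $\tilde\delta(0)=0$,

$$W_B(\mu',\mu)\le C/N+C8^Ne^{-4N}\le C/N.$$

*Upper bound for $B=\infty$ and $\alpha=2$.* The interval $[0,1]$ has just been treated. The interval $[N,\infty)$ contributes at most $2M/N$ by Chebyshev's inequality.

Let $R\le N$ be a power of two. The interval $[R,2R]$ contributes $\int g_R\,d\delta$, where $g_R$ is 1-Lipschitz, vanishes on $[0,R]$ and is constant beyond $2R$. Write

$$g_R(x)=R(1-y)^2\,\Gamma_R(y),\qquad y=e^{-x/R}.$$

The function $\Gamma_R$ is bounded and Lipschitz on $[0,1]$, with absolute constants. Replacing it by the polynomial in (A.3) changes $g_R(x)$ by at most $Cx^2/(RN)$. The polynomial part involves only $\tilde\delta(k/R)$ with $1\le k\le N+2$. Hence

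$$\Big|\int g_R\,d\delta\Big|\le\frac{C}{RN}+CR\,8^Ne^{-4N}.$$

The sum over $R=1,2,4,\dots$ with $R\le N$ is at most $C/N$.

*Lower bound.* Take the pair (A.11) with $\tau=\beta=1$, $\eta=\eta_0$ and $L=\log(3n)+H\tau$. Let $N\le C\sqrt{K_n}$ now be the number in Lemma A.2.

Both models belong to $\mathcal P(S)$, and $\|F-F'\|\le1/n$. The two sample laws therefore have a common part of mass at least $1/2$. By the triangle inequality, every estimator has risk at least $W_B(\mu,\mu')/4$ under one of them.

Let $\chi$ be the piecewise linear cutoff that equals 1 on $[0,B_0-1]$ and 0 beyond $B_0$. For a large constant $B_0$, claims 1 and 2 of Lemma A.2 give

$$\Big|\int\chi(x)e^{-iNx}\,\delta(dx)\Big|\ge c.$$

The integrand is $2N$-Lipschitz and vanishes beyond $B_0$. Integration by parts gives $W_B(\mu,\mu')\ge c/N\ge cK_n^{-1/2}$ for $B\ge B_0$. ∎

### A.5 Proof for Theorem 3.3

*Upper bound.* The bounds (A.12) and (A.13) also hold for the model fitted in $\mathcal P_\beta$, with $N=\lfloor c_1\sqrt{K_n}\rfloor$. We may assume $N\ge\beta+1$. From $v_\tau=\phi f_\tau$, $v_\tau'=\phi'f_\tau'$ and (A.2),

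$$(\phi-\phi')f_\tau=\delta*w_\tau-\sum_{s<\tau}\mu^{\tau-s}*(f_s-f_s')+\phi'\,(f_\tau'-f_\tau).$$

It follows that

$$\Big|\int e^{-kz}(\phi-\phi')\,df_\tau\Big|\le CNe^{-4N}\qquad(1\le k\le2N).\tag{A.14}$$

By C4, the function $\Gamma(y)=y^{\beta+1}(\phi-\phi')(-\log y)$ has bounded $C^\beta[0,1]$ norm. Let $P$ be its polynomial from (A.3), and put $a^2=\int\Gamma(e^{-z})^2f_\tau(dz)$.

Split $\Gamma^2=\Gamma(\Gamma-P)+\Gamma P$. Apply (A.3) to the first term and (A.14) to the second. This gives

$$a^2\le CN^{-\beta}a+CN8^Ne^{-4N},$$

so $a\le CN^{-\beta}$. On day $\tau$ we have $|\lambda-\lambda'|\le|\phi-\phi'|$ and $v_\tau\le Df_\tau$. The loss is therefore at most $\sqrt D\,e^{(\beta+1)B}a\le CK_n^{-\beta/2}$.

*Lower bound.* Take the pair (A.11) with $L=\log(3n)+H\tau$ and $\eta=\eta_1N^{-\beta}$. Here $N$ comes from Lemma A.2, and $\eta_1$ is a small constant.

We first check C4. In the first model,

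$$\phi=S(\tau-1)/p_\tau\in[\,1+e^{-H\tau},\,D/2\,].$$

Let $d=\delta*w_\tau=v_\tau-v_\tau'$. Since $w_\tau\le C\mu^{\tau-1}$, Lemma A.2 and (A.8) show that $d$ has a $C^\beta$ density with

$$d(0)=0,\qquad|d^{(j)}|\le C\eta N^j\rho\quad(0\le j\le\beta).$$

In the second model,

$$\phi'=\phi-\frac{d}{p_\tau\rho_\tau}.$$

This formula is also correct at the atom $z=0$, because $d(0)=0$. By (A.8), the $C^\beta$ norm of $\phi'-\phi$ is at most $C\eta_1$. So both models belong to $\mathcal P_\beta(S)$ when $\eta_1$ is small.

Next we bound their separation. For $s<\tau$ we have $u_s'=S(s)\mu^s-d_s$ with $\|d_s\|\le C\eta$. Hence

$$\tilde w_\tau(iN)=\tilde\mu(iN)^{\tau-1}\sum_{s<\tau}S(s)+O(\eta).$$

Since $|\tilde\mu(iN)|\ge e^{-2\nu}$, claim 2 of Lemma A.2 gives $|\tilde d(iN)|\ge c\eta$. Together with $|d|\le C\eta\rho$, this implies $\int_0^B|d|\ge c\eta$ for $B$ large in terms of $(\alpha,H,\tau,\beta)$. Therefore

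$$\Big(\int_{[0,B]}(\lambda-\lambda')^2df_\tau\Big)^{1/2}\ge D^{-2}\int_{[0,B]}|\phi-\phi'|\,df_\tau=D^{-2}\int_0^B|d|\ge cK_n^{-\beta/2}.$$

Both $v_\tau$ and $v_\tau'$ dominate $f_\tau$, and $\|F-F'\|\le1/n$. The two-point argument of Section A.4 completes the proof. ∎

### A.6 Proof for Theorem 3.4

Let $\mu_t$ be the law of $Z_t$, and write $\tilde\mu_t=e^{-t\Phi}$.

(1) Since there are no negative jumps, $\Phi$ is analytic in the right half-plane, continuous on its closure, and $O(1+|\zeta|^2)$ there. For imaginary $\zeta$, stop the martingale $e^{-\zeta Z_t}+\Phi(\zeta)\int_0^te^{-\zeta Z_s}ds$ at $T\wedge t$. This gives

$$\tilde u_t=1-\Phi\int_0^t\tilde u_s\,ds-\mathbb E[e^{-\zeta Z_T};T\le t].$$

For two models with $F=F'$, subtract these equations and solve the resulting linear equation:

$$\tilde u_t-\tilde u_t'=(\Phi'-\Phi)\,\tilde w_t,\qquad w_t=\int_0^t\mu_{t-s}*u_s'\,ds.\tag{A.15}$$

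By the Lévy–Khintchine formula and C5, for each small $r$ there is a real $m$ such that $|\Phi(\theta)-m\theta|\le Cr^\alpha$ on $[0,2r]$. Define $m'$ likewise, and assume by symmetry that $m\le m'$.

On the strip $0\le\operatorname{Re}\zeta\le2r$, the function $V(\zeta)=e^{tm\zeta}\tilde w_t(\zeta)$ satisfies $|V|\le te^{Ctr^\alpha}$. For $t\ge1$,

$$V(r)\ge e^{-Ctr^\alpha}\int_0^1e^{s\Phi(r)}\tilde u_s'(r)\,ds.$$

By Fatou's lemma, the last integral is at least $\frac12\int_0^1S(s)\,ds>0$ for small $r$.

These are the two estimates on $V$ used in Lemma A.1. Its proof now applies with $\tilde\delta$ replaced by $c(\Phi'-\Phi)/(1+\zeta)^2$, where $c>0$ makes this function bounded by 2. Condition (A.5) with $G=\Lambda$ follows from (A.15). As in Section A.3, we conclude that $\Phi=\Phi'$. Then (A.15) gives $u_t=u_t'$.

(2) Take $\psi$ from Lemma A.2 with $G=\Lambda$ on the integers and $H=\bar\Lambda(1)$. Let the two processes be compound Poisson, with Lévy densities $\nu\rho$ and $\nu\rho-\eta\psi$. For small $\eta$, both satisfy C5 and have jump rate $\nu$. For $0<\Delta\le1$,

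$$\mu_\Delta-\mu_\Delta'=\eta\,\psi*\int_0^\Delta\mu_{\Delta-s}*\mu_s'\,ds.$$

The function $A(k)=\bar\Lambda(\lceil k\Delta\rceil)$ is subadditive and dominates $\Lambda(k\Delta)$. Lemma A.2 gives

$$\|(\mu_\Delta-\mu_\Delta')*\mu_{k\Delta}\|\le\eta\Delta\,\|\psi*\mu_{\lfloor k\Delta\rfloor}\|\le C\eta\Delta(1+k\Delta)^{-2}e^{-A(k+1)}.$$

Since $\sum_k\Delta(1+k\Delta)^{-2}\le2$, a single small $\eta$ allows Lemma A.3, with $L=\infty$, on every grid. We obtain stopping times $T_\Delta$ and $T_\Delta'$ that give the same record law. Each has the prescribed law rounded up to the grid.

It remains to let $\Delta\downarrow0$, by a compactness argument of the type introduced by Baxter and Chacon (1977). The laws of $(Z,T_\Delta)$ are tight on the product of the Skorokhod space and $[0,\infty)$. Along a subsequence they converge to the law of a pair $(Z,T)$, in which $T$ has the prescribed law.

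For fixed $t$, the increments of $Z$ after $t$ are independent of $(Z_{\cdot\wedge t},T_\Delta\wedge t)$. This property passes to the limit because $Z$ has no fixed jump times. So $Z$ is a Lévy process, and $T$ is a stopping time, for the right-continuous filtration generated by $(Z_{\cdot\wedge t},T\wedge t)$.

By Fubini's theorem, for almost every $\epsilon>0$ the path $Z$ is almost surely continuous at $T+\epsilon$. For these $\epsilon$, the pair $(T_\Delta,Z_{T_\Delta+\epsilon})$ converges in law to $(T,Z_{T+\epsilon})$. The strong Markov property gives

$$\mathbb P(Z_{T_\Delta+\epsilon}\ne Z_{T_\Delta})\le\nu\epsilon,$$

and the same bound holds for $T$. Letting $\epsilon\downarrow0$ shows that $(T_\Delta,Z_{T_\Delta})$ converges in law to $(T,Z_T)$.

Apply the same argument to the second process along a further subsequence. The two record laws agree for every $\Delta$, so their limits agree. ∎
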